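# The Exact Adaptive Detection Boundary for Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the exact constant in the adaptive detection boundary for the slope function of a functional linear model. Lei (2014) obtained the order of this boundary for Gaussian errors, separated eigenvalues and very smooth slopes. We construct one test that attains the constant without knowing the smoothness or radius of the alternative, the covariance operator, or the error distribution. The errors enter the constant through their Fisher information. A matching lower bound holds for each admissible covariate distribution, even when that distribution and the error density are known. No spacing between consecutive eigenvalues is required. We also determine the smoothness range in which the result can hold. When the principal component scores have only four moments, Lei's condition $\beta>\gamma+3/2$ is replaced by $4\beta+2\gamma\ge3$, and this condition is necessary.

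Keywords: Functional linear regression, sharp detection boundary, adaptive testing, Fisher information, functional principal components

## 1. INTRODUCTION

We observe independent pairs $(Y_i,X_i)$ from the functional linear model

$$Y_i=b_0+\langle X_i,\theta\rangle+\sigma Z_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are copies of a centered random element $X$ of $L_2[0,1]$. The errors $Z_i$ are independent of the $X_i$ and are copies of a variable $Z$ with mean zero and variance one. The problem is to test

$$H_0:\theta=0\qquad\text{against}\qquad H_a:\theta\neq0.$$

Suppose that the $j$th eigenvalue of the covariance operator has order $j^{-\gamma}$, and that $\theta$ lies in a Sobolev ellipsoid of smoothness $\beta$ and radius $L$. Lei (2014, Theorem 3.2) proved that his Exponential Scan Test is uniformly consistent when $\|\theta\|_2/\sigma$ is of larger order than

$$r_n^*=\left(\frac{\sqrt{\log\log n}}{n}\right)^{\frac{2\beta}{4\beta+2\gamma+1}}. \tag{2}$$

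His theorem assumes Gaussian errors, bounded fourth moments of the standardized principal component scores, eigenvalue gaps of order at least $j^{-\gamma-1}$, and $\beta>\gamma+3/2$.

Tests based on principal components go back to Cardot, Ferraty, Mas & Sarda (2003). Hilgert, Mas & Verzelen (2013) obtained adaptive rates for separation in the prediction norm, without spacing conditions or Gaussian errors. In the polynomial case their upper bounds require eighth moments of the scores and $2\beta+\gamma>7/2$. Shang & Cheng (2015) and Qu & Wang (2017) derived rates for tests based on roughness penalties. These results locate the boundary at best up to a constant factor.

Exact constants are known in Gaussian sequence models with a known operator. See Ermakov (1990) for direct observations and Ingster, Sapatinas & Suslina (2012) for inverse problems with known smoothness. For direct observations, Spokoiny (1996) found the $\log\log n$ cost of adaptation, and Ingster & Suslina (2003, Chapter 7) identified the critical value $\sqrt{2\log\log n}$. Ji & Nussbaum (2017) treated an unknown radius. The equivalence theory of Meister (2011) connects such models with (1), but for Gaussian errors, and it needs extra smoothness and spacing when the covariance is unknown.

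We define an explicit radius $\rho_n\asymp r_n^*$ and construct a single test with the following properties. Here $q>2$ is the number of bounded moments of the standardized scores. The full conditions are in Section 3.

**P1.** If $(4\beta+2\gamma+1)(1-2/q)\ge2$, then both error probabilities tend to zero at separation $(1+\varepsilon)\rho_n$, for every $\varepsilon>0$. The test uses no knowledge of $\beta$, $L$, $b_0$, $\sigma$, or the laws of $X$ and $Z$.

**P2.** At separation $(1-\varepsilon)\rho_n$, with $\beta$ ranging over an interval, no test is asymptotically better than guessing. This holds for each admissible law of $X$, even if everything except $\theta$ and $\beta$ is known.

**P3.** If the inequality in P1 fails, the worst case separation rate is $n^{-\beta(1-2/q)}$, which is polynomially slower than $r_n^*$. The same test attains it.

The inequality in P1 reads $4\beta+2\gamma\ge3$ when $q=4$. It holds for all $\beta>0$ when $q\ge6$, in particular when $X$ is Gaussian. The radius $\rho_n$ is that of a Gaussian error model with $n\mathcal I$ observations, where $\mathcal I\ge1$ is the Fisher information of $Z$. Non-Gaussian errors therefore make detection easier, and the whole gain is available without knowing their law.

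Section 2 describes the test. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. PROBLEM FORMULATION AND METHODOLOGY

As in Lei (2014), the curves are fully observed. We write $\mathbf X=(X_1,\dots,X_n)$. For a matrix $A$, the operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $A^\circ$ is $A$ with its diagonal set to zero. If $A$ is positive semidefinite, then $\|A^\circ\|\le\|A\|$.

### 2.1 Functional principal components

Let $\Gamma=\mathbb E\,X\otimes X$ and $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. Their eigenvalues, in non-increasing order, are $\kappa_j$ and $\widehat\kappa_j$, with orthonormal eigenbases $(\phi_j)$ and $(\widehat\phi_j)$ of $L_2[0,1]$. Put $\theta_j=\langle\theta,\phi_j\rangle$, and let $\xi_j=\kappa_j^{-1/2}\langle X,\phi_j\rangle$ be the standardized scores. The vectors

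$$\widehat u_j=(n\widehat\kappa_j)^{-1/2}\big(\langle X_i,\widehat\phi_j\rangle\big)_{i\le n}$$

are orthonormal in $\mathbb R^n$. Indices with $\widehat\kappa_j=0$ are omitted whenever these vectors are used.

Let $h_b(x)=(1-x^{2b})_+$. We use three families of positive semidefinite matrices:

$$W_{m,b}=\sum_j\frac{h_b(j/m)}{\widehat\kappa_j}\,\widehat u_j\widehat u_j^T,\qquad P_m=\sum_{j\le m}\widehat u_j\widehat u_j^T,\qquad H_m=D_mP_mD_m. \tag{3}$$

Here $D_m$ is diagonal with entries $\mathbb 1\{(P_m)_{ii}>m(\log n)/n\}$, so it selects the observations of high leverage. The weights in $W_{m,b}$ are empirical versions of the optimal weights of Ingster et al. (2012).

### 2.2 The Weighted Scan Test

Let $J_1(y)=y$. Let $J_2,J_3,\dots$ list all finite sums $\sum_k(a_k\cos w_ky+a_k'\sin w_ky)$ with rational $a_k,a'_k,w_k$, arranged so that $\sup|J_l|\le l$. Repetitions are allowed. Put $K=\lceil\log\log n\rceil$.

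For a transformation $J$, let $s\in\mathbb R^n$ have entries $s_i=J(Y_i)-n^{-1}\sum_kJ(Y_k)$. For a positive semidefinite $A$, define

$$T(A,J)=\frac{s^TA^\circ s}{v(A)\,(n^{-1}\|s\|^2+1/K)},\qquad v(A)=\sqrt2\,\{\|A\|_F+(\log n)^3\|A\|\}, \tag{4}$$

with $T(0,J)=0$. The grids of dimensions and shapes are

$$\mathcal M_n=\{\lceil(1+1/K)^k\rceil:k\ge0\}\cap[1,n],\qquad\mathcal B_n=\{k/K:1\le k\le K^2\}.$$

We scan the pairs

$$(W_{m,b},J_l),\quad(P_m,J_1),\quad(H_m,J_1),\qquad m\in\mathcal M_n,\ b\in\mathcal B_n,\ l\le K.$$

Their number is $N_n\asymp K^4\log n$. The Weighted Scan Test is

$$\psi_{\rm WS}=\mathbb 1\Big\{\max_{(A,J)}T(A,J)>t_n\Big\},\qquad t_n=\sqrt{2\log N_n}\sim\sqrt{2\log\log n}. \tag{5}$$

**The role of the transformations.** Applying the score function of the error density to the data is the classical route to efficiency; see Bickel (1982) and, for detection, Perry, Wein, Bandeira & Moitra (2018). We do not estimate this function. Scanning the dimension already takes about $\log n$ tests, so scanning $K$ transformations as well leaves $t_n$ unchanged to first order.

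**The role of $P_m$ and $H_m$.** A nonlinear transformation can distort a signal that is large or concentrated on a few observations. The statistics built from $P_m$, which resemble Lei's, detect large signals. Those built from $H_m$ detect concentrated ones. If neither kind rejects, the transformation acts almost linearly on the signal, and $W_{m,b}$ gives the exact constant.

## 3. THEORETICAL PROPERTIES

Limits are taken as $n\to\infty$, with $b_0$, $\sigma>0$ and the laws of $X$ and $Z$ fixed. We write $a_n=\omega(b_n)$ if $a_n/b_n\to\infty$.

### 3.1 The Detection Boundary Framework and the Critical Radius

The alternatives are those of Lei (2014):

$$\Theta(\beta,L)=\Big\{\theta:\sum_jj^{2\beta}\theta_j^2\le L^2\sigma^2\Big\},\qquad\Theta(\beta,L,r)=\{\theta\in\Theta(\beta,L):\|\theta\|_2\ge r\sigma\}.$$

The errors of a test $\psi$ are $\alpha_n(\psi)=\mathbb E_0\psi$ and $\lambda_n(\psi,\Theta)=\sup_{\theta\in\Theta}\mathbb E_\theta(1-\psi)$.

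Two conditions suffice for rates.

**(C1)** For some $\gamma>1$, $q>2$ and $c_1,c_2>0$, we have $c_1j^{-\gamma}\le\kappa_j\le c_2j^{-\gamma}$ for all $j$, and $\sup_j\mathbb E|\xi_j|^q<\infty$.

**(C2)** $\mathbb EZ^4<\infty$.

The scores need not be independent. To attain the exact constant we add two more conditions.

**(C3)** For every $z>1$, $\limsup_{j\to\infty}\kappa_{\lceil zj\rceil}/\kappa_j<1$.

**(C4)** $Z$ has an absolutely continuous density $f$, and $\mathcal I=\mathbb E\,\ell(Z)^2<\infty$, where $\ell=-f'/f$.

Condition (C3) holds whenever $\kappa_j\sim cj^{-\gamma}$, so it allows unbounded multiplicities. Under (C1) it also follows by summing Lei's gap condition $\kappa_j-\kappa_{j+1}\ge c_3j^{-\gamma-1}$. Thus the hypotheses of his theorem imply (C1)–(C4) with $q=4$ and $\mathcal I=1$.

The last condition is used only for the lower bound.

**(C5)** $\mathbb E\,\ell(Z)^6<\infty$ and, as $x\to0$,

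$$\int\Big\{\sqrt{f(y-x)}-\sqrt{f(y)}\,\big(1+x\ell(y)/2\big)\Big\}^2dy=O(|x|^3).$$

**Definition 3.1 (Critical radius).** The critical radius $\rho_n(\beta,L)$ is the solution $r$ of

$$\frac{n\mathcal I}{\sqrt2\,\sigma^2}\inf_{\theta\in\Theta(\beta,L,r)}\Big(\sum_j\kappa_j^2\theta_j^4\Big)^{1/2}=\sqrt{2\log\log n}. \tag{6}$$

By Lemma A.1, the solution exists and is unique for large $n$, and $\rho_n\asymp r_n^*$. If $\kappa_j\sim cj^{-\gamma}$, then with $d=2\gamma+1$,

$$\rho_n(\beta,L)\sim L^{\frac d{4\beta+d}}\left\{\frac{2(1+4\beta/d)^{1+d/(2\beta)}}{d+2\beta}\right\}^{\frac\beta{4\beta+d}}\left(\frac{\sqrt{\log\log n}}{c\,\mathcal I\,n}\right)^{\frac{2\beta}{4\beta+d}}. \tag{7}$$

### 3.2 Asymptotic Results

The relevant range of smoothness is

$$(4\beta+2\gamma+1)(1-2/q)\ge2. \tag{8}$$

The main theorem, proved in Appendix A.2, is the precise form of P1.

**Theorem 3.2.** *Assume (C1)–(C4). Let $\mathcal K\subset(0,\infty)^2$ be a compact set of pairs $(\beta,L)$ satisfying (8). For every $\varepsilon>0$,*

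$$\alpha_n(\psi_{\rm WS})+\sup_{(\beta,L)\in\mathcal K}\lambda_n\big(\psi_{\rm WS},\Theta(\beta,L,(1+\varepsilon)\rho_n(\beta,L))\big)\to0.$$

The factor $\log\log n$ is a cost of not knowing $\beta$, so the converse must involve a range of values of $\beta$. Any nondegenerate interval is enough.

**Theorem 3.3.** *Assume (C1), (C4) and (C5). Let $L>0$ and $0<\beta_1<\beta_2$, where $\beta_1$ satisfies (8). For every $\varepsilon\in(0,1)$,*

$$\inf_\psi\Big\{\alpha_n(\psi)+\sup_{\beta_1\le\beta\le\beta_2}\lambda_n\big(\psi,\Theta(\beta,L,(1-\varepsilon)\rho_n(\beta,L))\big)\Big\}\to1.$$

*The infimum includes tests that depend on $L$, $b_0$, $\sigma$, $f$ and the law of $X$.*

The proof is in Appendix A.3. The last result, proved in Appendix A.4, covers every $\beta>0$ and shows that (8) cannot be weakened.

**Theorem 3.4.** *Let $\beta,L>0$.*

*(i) Assume (C1) and (C2). If $r_n=\omega(\max\{r_n^*,n^{-\beta(1-2/q)}\})$, then*

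$$\alpha_n(\psi_{\rm WS})+\lambda_n(\psi_{\rm WS},\Theta(\beta,L,r_n))\to0.$$

*(ii) Fix $q>2$, eigenvalues as in (C1), and an orthonormal basis. There is a law of $X$ with this eigensystem that satisfies (C1) and for which, under any error law,*

$$\inf_\psi\{\alpha_n(\psi)+\lambda_n(\psi,\Theta(\beta,L,r_n))\}\to1\qquad\text{whenever }r_n=o(n^{-\beta(1-2/q)}).$$

*If $q=4$ and the basis is uniformly bounded, this law can be chosen with $\int\mathbb EX(t)^4dt<\infty$.*

When (8) fails, $r_n^*=o(n^{-\beta(1-2/q)})$. Consequently, under the moment assumptions of Lei (2014), the rate $r_n^*$ is attainable for all covariate laws if and only if $4\beta+2\gamma\ge3$. This is true with or without his gap condition.

## 4. EXAMPLES

**Brownian covariates.** For Brownian motion, $\kappa_j\sim\pi^{-2}j^{-2}$ and all moments of the scores are bounded. Lei's theorem requires $\beta>7/2$, whereas Theorems 3.2 and 3.3 apply to every $\beta>0$. At $\beta=1$, formula (7) gives

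$$\rho_n\sim C_0L^{5/9}\left(\frac{\sqrt{\log\log n}}{\mathcal In}\right)^{2/9},\qquad C_0=\Big\{\tfrac27\pi^4(9/5)^{7/2}\Big\}^{1/9}\approx1.82.$$

**Non-Gaussian errors.** The integral in (C5) is $O(x^4)$ if $\sqrt f$ has two weak derivatives in $L_2$. It is $O(|x|^3)$ for the Laplace density. Conditions (C2), (C4) and (C5) hold for each of the following laws, scaled to unit variance.

| Error law | Gaussian | Logistic | Student $t_6$ | Laplace |
|---|---|---|---|---|
| $\mathcal I$ | $1$ | $\pi^2/9$ | $7/6$ | $2$ |

With Laplace errors, for instance, $\psi_{\rm WS}$ reaches a given separation with asymptotically half the observations that any adaptive test needs under Gaussian errors of the same variance.

## 5. DISCUSSION

In the range (8), the boundary depends on the covariate law only through its eigenvalues, and on the standardized error law only through $\mathcal I$. Ignorance of either law costs nothing at the level of the leading constant. Lei (2014, Section 5) suggested that his gap and smoothness conditions might be avoided by studying principal subspaces in place of individual eigenfunctions. The proofs below follow that suggestion, and Theorem 3.4 shows how far the conditions can be relaxed.

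The results are first order and asymptotic. They do not describe the power at radii $(1+o(1))\rho_n$. The tuning in (4) and (5) is chosen for the proofs and is conservative at practical sample sizes, and we make no claim about finite sample performance. Exponentially decaying spectra and sparsely observed curves are not covered.

## APPENDIX A. TECHNICAL PROOFS

From now on $\theta$ stands for $\theta/\sigma$. Thus $\sigma$ disappears from the definition of $\Theta$ and from (6), and

$$Y_i=b_0+\sigma(\mu_i+Z_i),\qquad\mu=(\langle X_i,\theta\rangle)_{i\le n}=\sum_j\sqrt{n\widehat\kappa_j}\,\langle\theta,\widehat\phi_j\rangle\,\widehat u_j.$$

Put

$$S=\mathbb E\|\mu\|^2=n\sum_j\kappa_j\theta_j^2,\qquad B_k=nk^{-2\beta-\gamma}.$$

To obtain uniform statements, we let $(\beta,L)$ vary with $n$ in a compact subset of $(0,\infty)^2$, and let $\theta\in\Theta(\beta,L)$ vary with $n$. The positive constants $c$ and $C$ do not depend on these choices. The identity operator is $\mathbf I$.

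### A.1 Preliminary Lemmas

The first lemma solves the extremal problem of Ingster et al. (2012) in the form we need.

**Lemma A.1.** *Assume (C1) and (C4). For large $n$, equation (6) has a unique solution $\rho_n$. There are real numbers*

$$m\asymp(n/\sqrt{\log\log n})^{2/(4\beta+2\gamma+1)},\qquad a\asymp m^{-2\beta-2\gamma-1},$$

*such that, with $h_j=h_\beta(j/m)$, $\tau_j=a\kappa_j^{-2}h_j$ and $w^2=\sum_j\kappa_j^{-2}h_j^2$,*

$$\sum_j\tau_j=\rho_n^2,\qquad\sum_jj^{2\beta}\tau_j=L^2,\qquad\Big(\sum_j\kappa_j^2\tau_j^2\Big)^{1/2}=\frac{\rho_n^2-L^2m^{-2\beta}}{w}=\frac{2\sqrt{\log\log n}}{n\mathcal I}. \tag{A.1}$$

*Moreover $\rho_n\asymp m^{-\beta}$, $w\asymp m^{\gamma+1/2}$ and $B_m\asymp t_n\sqrt m$. If $\kappa_j\sim cj^{-\gamma}$, then (7) holds.*

*Proof.* For real $m\ge2$, choose $a$ so that $\sum_jj^{2\beta}\tau_j=L^2$, and set $r^2=\sum_j\tau_j$. The stated orders of $a$, $r$ and $w$ follow from (C1). For $\theta\in\Theta(\beta,L,r)$, the Cauchy–Schwarz inequality gives

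$$w\Big(\sum_j\kappa_j^2\theta_j^4\Big)^{1/2}\ge\sum_jh_j\theta_j^2\ge r^2-L^2m^{-2\beta}=\sum_jh_j\tau_j=aw^2,$$

with equality at $\theta_j^2=\tau_j$. The infimum in (6) is therefore $aw$. This is continuous in $m$ and of order $m^{-2\beta-\gamma-1/2}$, so some $m$ of the stated order solves (6). Scaling $\theta$ shows that the infimum divided by $r^2$ is non-decreasing in $r$, which gives uniqueness.

If $\kappa_j\sim cj^{-\gamma}$, Riemann sums give

$$r^2\sim L^2m^{-2\beta}\,\frac{d+4\beta}d,\qquad(aw)^2\sim c^2r^4m^{-d}\,\frac{2d(d+2\beta)}{d+4\beta}.$$

Eliminating $m$ yields (7). □

The next proof applies the symmetrization argument of Rudelson (1999) separately on dyadic shells. This avoids a logarithmic loss, which matters when equality holds in (8).

**Lemma A.2.** *Let $V_1,\dots,V_n$ be independent copies of a random element $V$ of a separable Hilbert space. Put $\Sigma=\mathbb E\,V\otimes V$ and $\widehat\Sigma=n^{-1}\sum_iV_i\otimes V_i$. If $\|\Sigma\|\le1$ and $\chi:=n^{1-q/2}\,\mathbb E\|V\|^q\le1$ for some $q>2$, then*

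$$\mathbb E\|\widehat\Sigma-\Sigma\|\le C_q\chi^{1/(2q)}.$$

*Proof.* Call the expectation $\Delta$; it is finite. Replacing $V$ by $V\mathbb 1\{\|V\|^2\le n\}$ changes $\Delta$ by at most $2\mathbb E\|V\|^2\mathbb 1\{\|V\|^2>n\}\le2\chi$. For $k\ge0$ let

$$\mathcal S_k=\{i:2^{-k-1}<\|V_i\|^2/n\le2^{-k}\}.$$

Markov's inequality gives $\mathbb E|\mathcal S_k|\le\chi2^{(k+1)q/2}$.

For symmetric $p\times p$ matrices $M_i$ and independent random signs $\epsilon_i$, we have $\mathbb E\|\sum_i\epsilon_iM_i\|\le\{2\log(2p)\,\|\sum_iM_i^2\|\}^{1/2}$ (Tropp 2015, Theorem 4.1.1). Apply this conditionally to $M_i=V_i\otimes V_i/n$, $i\in\mathcal S_k$. These operators act on a space of dimension at most $|\mathcal S_k|$, and $\sum_iM_i^2\preceq2^{-k}\widehat\Sigma$. Since $\log(2p)\le C_qp^{1/q}$, symmetrization gives

$$\Delta\le2\chi+C_q\sum_{k\ge0}2^{-k/2}\,\mathbb E\big(|\mathcal S_k|^{1/(2q)}\|\widehat\Sigma\|^{1/2}\big)\le2\chi+C_q\chi^{1/(2q)}(1+\Delta)^{1/2}\sum_{k\ge0}2^{-k/4}.$$

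The second step uses the Cauchy–Schwarz and Jensen inequalities. Solving for $\Delta$ proves the lemma. □

Let $\Pi_x$ and $\widehat\Pi_x$ project onto the spans of $\{\phi_j:j\le x\}$ and $\{\widehat\phi_j:j\le x\}$. Part (b) below is the argument of Davis & Kahan (1970) applied to resolvents. See Jirak & Wahl (2018) for related relative perturbation bounds.

**Lemma A.3.** *Assume (C1), and let $k\to\infty$ be integers with $k=o(n^{1-2/q})$.*

*(a) $\sup_j|\widehat\kappa_j-\kappa_j|/(\kappa_j+\kappa_k)=o_P(1)$.*

*(b) If integers $j_1\asymp k$ and $j_2$ satisfy $\limsup_n\kappa_{j_2+1}/\kappa_{j_1}<1$, then $\|(\mathbf I-\widehat\Pi_{j_2})\Pi_{j_1}\|=o_P(1)$.*

*(c) $\max_i(P_k)_{ii}=o_P(1)$ and $\operatorname{tr}H_k=O_P\{k(\log n)^{1-q/2}\}$.*

*(d) $\|\mu\|^2=S+o_P(S+B_k)$ and $\|\mu-P_k\mu\|^2=o_P(S)+O_P(B_k)$.*

*Proof.* Put $\eta=\kappa_k$ and $V=(\Gamma+\eta\mathbf I)^{-1/2}X$. Then $\|V\|^2=\sum_j\kappa_j\xi_j^2/(\kappa_j+\eta)$, and $\sum_j\kappa_j/(\kappa_j+\eta)\le Ck$ because $\gamma>1$. Minkowski's inequality gives $\mathbb E\|V\|^q\le Ck^{q/2}$. Hence $\chi\to0$ in Lemma A.2, and for some $\delta=o_P(1)$,

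$$(1-\delta)(\Gamma+\eta\mathbf I)\preceq\widehat\Gamma+\eta\mathbf I\preceq(1+\delta)(\Gamma+\eta\mathbf I). \tag{A.2}$$

We work on the event $\delta\le1/4$. Part (a) follows from the min-max principle.

For (b), let $R=\eta(\Gamma+\eta\mathbf I)^{-1}$ and $\widehat R=\eta(\widehat\Gamma+\eta\mathbf I)^{-1}$. Inverting (A.2) gives $\|\widehat R-R\|\le2\delta$. With $F=(\mathbf I-\widehat\Pi_{j_2})\Pi_{j_1}$, we have $\widehat RF-FR=(\mathbf I-\widehat\Pi_{j_2})(\widehat R-R)\Pi_{j_1}$. Therefore

$$\Big(\frac\eta{\widehat\kappa_{j_2+1}+\eta}-\frac\eta{\kappa_{j_1}+\eta}\Big)\|F\|\le\|\widehat RF\|-\|FR\|\le2\delta.$$

By (a), the hypothesis of (b), and $\kappa_{j_1}\asymp\eta$, the factor in parentheses exceeds a positive constant with probability tending to one.

For (c), note that $\widehat\kappa_j\ge\eta/2$ for $j\le k$. Thus

$$(P_k)_{ii}\le3n^{-1}\langle X_i,(\widehat\Gamma+\eta\mathbf I)^{-1}X_i\rangle\le4\|V_i\|^2/n.$$

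The first claim follows from $\mathbb E\max_i(\|V_i\|^2/n)^{q/2}\le\chi$. The second follows from

$$\mathbb E\|V\|^2\mathbb 1\{4\|V\|^2>k\log n\}\le Ck(\log n)^{1-q/2}.$$

For (d), take $j_1=\lfloor ck\rfloor$ with $c$ so small that $\kappa_{j_1}\ge2\kappa_k$. Then

$$n\eta\|\Pi_{j_1}\theta\|^2\le S,\qquad n\eta\|\theta-\Pi_{j_1}\theta\|^2\le CB_k.$$

By (A.2), $|\|\mu\|^2-S|\le\delta(S+n\eta\|\theta\|^2)$, which gives the first claim. The second follows from (a), (b) and

$$\|\mu-P_k\mu\|^2\le2n\widehat\kappa_{k+1}\big\{\|(\mathbf I-\widehat\Pi_k)\Pi_{j_1}\|^2\,\|\Pi_{j_1}\theta\|^2+\|\theta-\Pi_{j_1}\theta\|^2\big\}.\qquad\square$$

For a fixed member $J$ of the list, define

$$\widetilde J(x)=J(b_0+\sigma x),\qquad G(x)=\mathbb E\widetilde J(x+Z)-\mathbb E\widetilde J(Z),\qquad\dot G=G'(0),\qquad g=(G(\mu_i))_{i\le n}.$$

The first two derivatives of $G$ are bounded. For $J=J_1$ we have $\dot G=\sigma$ and $g=\dot G\mu$.

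**Lemma A.4.** *Assume (C1) and fix $J$. Let $A$ be a positive semidefinite matrix depending only on $\mathbf X$, with $\|A\|=O_P(1)$ and $\max_iA_{ii}=o_P(1)$. Let $U\to\infty$ be deterministic with $S=O(U)$. Then*

$$s^TA^\circ s=\dot G^2\mu^TA\mu+O_P(\sqrt U)\,\|g-\dot G\mu\|+o_P(U)+O_P(1)\,\|A\|_F.$$

*Also $n^{-1}\|s\|^2=O_P(1)$, and $n^{-1}\|s\|^2\to\operatorname{Var}\widetilde J(Z)$ in probability if $S=o(n)$.*

*Proof.* Let $\mathbf C$ be the centering projection on $\mathbb R^n$. Write $s=\mathbf Cg+\mathbf Ce$, where $e_i=J(Y_i)-\mathbb E\{J(Y_i)\mid\mathbf X\}$. Given $\mathbf X$, the $e_i$ are independent and centered, with variances at most a constant $\varsigma^2$. Let $\bar e$ be their average. Then

$$(\mathbf Ce)^TA^\circ\mathbf Ce-e^TA^\circ e=-2\bar e\,\mathbf 1^TA^\circ e+\bar e^2\,\mathbf 1^TA^\circ\mathbf 1.$$

Conditionally on $\mathbf X$, we therefore have

$$\mathbb E\big|(\mathbf Ce)^TA^\circ\mathbf Ce-e^TA^\circ e\big|\le3\varsigma^2\|A\|,\qquad\mathbb E(e^TA^\circ e)^2\le2\varsigma^4\|A^\circ\|_F^2. \tag{A.3}$$

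So the term quadratic in $e$ is $O_P(1)\|A\|_F$. The cross term has conditional mean zero and standard deviation at most $C\|A\|\|g\|$. Since $\|g\|\le C\|\mu\|=O_P(\sqrt U)$, it is $o_P(U)$.

For the term quadratic in $g$, use

$$\|\mathbf Cg-\dot G\mu\|\le\|g-\dot G\mu\|+|\dot G|\,\|\mathbf C\mu-\mu\|,\qquad\mathbb E\|\mathbf C\mu-\mu\|^2=S/n,$$

together with $\mu^T(A-A^\circ)\mu\le\max_iA_{ii}\|\mu\|^2=o_P(U)$. This proves the expansion.

Finally, $s$ is within $C\|\mu\|$ of $\mathbf C(\widetilde J(Z_i))_{i\le n}$, and $S=O(n)$. The last two claims follow from the law of large numbers. □

**Lemma A.5.** *Assume (C1). Let $k\in\mathcal M_n$ satisfy $n^c\le k=o(n^{1-2/q})$. If $S=\omega(B_k+t_n\sqrt k)$, then $\mathbb P_\theta(\psi_{\rm WS}=1)\to1$.*

*Proof.* Lemma A.3(d) gives $\mu^TP_k\mu=S(1+o_P(1))$. By Lemma A.3(c), Lemma A.4 applies with $A=P_k$, $J=J_1$ and $U=S$. The numerator of $T(P_k,J_1)$ is thus $\sigma^2S(1+o_P(1))$, and its denominator is $O_P(\sqrt k)$. Hence $T(P_k,J_1)/t_n\to\infty$ in probability. □

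### A.2 Proof of Consistency (Theorem 3.2)

**Type I error.** This part uses only (C2). We need the following consequence of Shao & Zhang (2019, Theorem 3.1). If the $e_i$ are i.i.d. with mean zero and variance one, and $M\ne0$ is symmetric with zero diagonal, then

$$\sup_x\big|\mathbb P(e^TMe\le\sqrt2\|M\|_F\,x)-\Phi(x)\big|\le C\,\mathbb Ee_1^4\,\frac{\|M^2\|_F}{\|M\|_F^2}\le C\,\mathbb Ee_1^4\,\frac{\|M\|}{\|M\|_F}. \tag{A.4}$$

Here $C$ is absolute and $\Phi$ is the standard normal distribution function.

Under $H_0$, condition on $\mathbf X$ and fix a scanned pair $(A,J)$ with $A\neq0$. The variables $e_i=J(Y_i)-\mathbb EJ(Y_i)$ are i.i.d., with variance $\varsigma^2\le CK^2$ and fourth moment at most $CK^4$. By Chebyshev's inequality and (A.3), outside an event of probability at most $CK^6/n+CK^3/(\log n)^3$,

$$n^{-1}\|s\|^2\ge\varsigma^2-\frac1{3K},\qquad s^TA^\circ s\le e^TA^\circ e+\frac{v(A)}{3K}.$$

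When both inequalities hold, $T(A,J)>t_n$ implies

$$e^TA^\circ e>t_nv(A)\{\varsigma^2+1/(3K)\}.$$

Let $p$ be the probability of this last event, and put $x=\varsigma^4\|A^\circ\|_F/\|A\|$. If $x=0$, then $p=0$. Otherwise (A.4) and Chebyshev's inequality give, respectively,

$$p\le1-\Phi(t_n)+CK^4/x,\qquad p\le CK^2x/(\log n)^3.$$

The second bound uses $v(A)^2\ge2(\log n)^3\|A^\circ\|_F\|A\|$. The smaller of two positive numbers is at most their geometric mean, so $p\le1-\Phi(t_n)+CK^3(\log n)^{-3/2}$. Summing over the $N_n$ pairs gives

$$\alpha_n(\psi_{\rm WS})\le1/t_n+CK^7(\log n)^{-1/2}\to0.$$

**Type II error.** Take any sequences $(\beta,L)\in\mathcal K$ and $\theta\in\Theta(\beta,L,(1+\varepsilon)\rho_n)$. Let $\mathcal A=\{\psi_{\rm WS}=0\}$. We show that $\mathbb P_\theta(\mathcal A)\to0$.

Let $m$ and $w$ be as in Lemma A.1, and put $U=t_n\sqrt m\asymp B_m$. By (8) and $\gamma>1$,

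$$n^c\le m\le n^{2/3-c},\qquad m=o(n^{1-2/q}). \tag{A.5}$$

Let $m'$ be the least element of $\mathcal M_n$ with $m'\ge m$. Then $m'/m\to1$. After passing to a subsequence, either $S=\omega(U)$ or $S=O(U)$. In the first case Lemma A.5 applies with $k=m'$. Assume from now on that $S=O(U)$. In particular $S=o(n)$.

*Step 1: on $\mathcal A$, each fixed transformation acts linearly.* Choose $k\in\mathcal M_n$ with $k/m\to\infty$, $k\le Km$ and $k=o(n^{1-2/q})$. Then $B_k=o(U)$. Since $\|H_k\|\le1$, Lemma A.3 gives

$$\|\mu-P_k\mu\|^2=o_P(U),\qquad\|H_k\|_F^2\le\operatorname{tr}H_k=o_P(m).$$

Hence $t_nv(H_k)=o_P(U)$. On $\mathcal A$ we have $T(H_k,J_1)\le t_n$, so Lemma A.4 yields

$$\mathbb 1_{\mathcal A}\|P_kD_k\mu\|^2=\mathbb 1_{\mathcal A}\,\mu^TH_k\mu=o_P(U).$$

The identity $\|D_k\mu\|^2=(P_kD_k\mu)^T\mu+(D_k\mu)^T(\mu-P_k\mu)$ now shows that $\mathbb 1_{\mathcal A}\|D_k\mu\|^2=o_P(U)$.

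Let $\nu=(\mathbf I-D_k)P_k\mu$. Since $\mu-\nu=D_k\mu+(\mathbf I-D_k)(\mu-P_k\mu)$, we have $\mathbb 1_{\mathcal A}\|\mu-\nu\|=o_P(\sqrt U)$. Also $(P_k\mu)_i^2\le(P_k)_{ii}\|\mu\|^2$, so the definition of $D_k$ and (A.5) give

$$\max_i\nu_i^2\le\frac{k\log n}n\|\mu\|^2=O_P\Big(\frac{Kt_nm^{3/2}\log n}n\Big)=o_P(1).$$

For fixed $J$, the function $G(x)-\dot Gx$ is Lipschitz and at most $Cx^2$ in absolute value. Thus $\|g-\dot G\mu\|\le C\|\mu-\nu\|+C\max_i|\nu_i|\,\|\nu\|$, and

$$\mathbb 1_{\mathcal A}\|g-\dot G\mu\|=o_P(\sqrt U). \tag{A.6}$$

*Step 2: the empirical weights retain the signal.* Let $b$ be the least element of $\mathcal B_n$ with $b\ge\beta$, and put $W=W_{m',b}$. Then $h_b(j/m')\ge h_\beta(j/m)$, and the difference tends to zero uniformly in $j$. Since $\sum_{j\le m'}\kappa_j^{-2}\asymp w^2$, Lemma A.3(a) with $k=m'$ gives

$$W\preceq O_P(m^\gamma)P_{m'},\qquad v(W)=\sqrt2\,w(1+o_P(1)). \tag{A.7}$$

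With probability tending to one $\widehat\kappa_{m'}>0$, and then

$$\frac{\mu^TW\mu}n\ge\sum_jh_\beta(j/m)\langle\theta,\widehat\phi_j\rangle^2=\int_0^12\beta y^{2\beta-1}\|\widehat\Pi_{ym}\theta\|^2dy.$$

Fix $z>1$ such that $z^{2\beta}\le1+\varepsilon$ throughout $\mathcal K$. Put $F_y=(\mathbf I-\widehat\Pi_{ym})\Pi_{ym/z}$. For each fixed $y\in(0,1)$, condition (C3) and Lemma A.3(b) give $\|F_y\|=o_P(1)$. As $\|F_y\|\le1$, dominated convergence gives

$$\mathbb E\int_0^12\beta y^{2\beta-1}\|F_y\|\,dy\to0.$$

Next, $\|\Pi_{ym/z}\theta\|\le\|\widehat\Pi_{ym}\theta\|+\|F_y\|\|\theta\|$, so

$$\|\widehat\Pi_{ym}\theta\|^2\ge\|\Pi_{ym/z}\theta\|^2-2\|F_y\|\|\theta\|^2.$$

Integrating,

$$\frac{\mu^TW\mu}n\ge\sum_jh_\beta(zj/m)\theta_j^2-o_P(1)\|\theta\|^2\ge(1-o_P(1))\|\theta\|^2-(1+\varepsilon)L^2m^{-2\beta}.$$

Since $\|\theta\|^2\ge(1+\varepsilon)^2\rho_n^2$, it follows from (A.1) that, with probability tending to one,

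$$\mu^TW\mu\ge(1+\varepsilon)\,n(\rho_n^2-L^2m^{-2\beta})=(1+\varepsilon)\,\frac{2w\sqrt{\log\log n}}{\mathcal I}. \tag{A.8}$$

*Step 3: some transformation is almost efficient.* The functions $\widetilde J_l$ are dense in $L_2(f)$. Indeed, the closure of $\{\widetilde J_l:l\ge2\}$ is a linear subspace. If $u$ is orthogonal to it, the Fourier transform of $uf$ vanishes on a dense set, so $uf=0$.

Integration by parts gives $\dot G=\mathbb E\widetilde J(Z)\ell(Z)$ for $J=J_l$, $l\ge2$, and also $\mathbb E\ell(Z)=0$. By approximating $\ell$ in $L_2(f)$, we can fix $J=J_l$ with

$$\frac{\dot G^2}{\operatorname{Var}\widetilde J(Z)}\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,\mathcal I.$$

The pair $(W,J)$ is scanned for all large $n$. By (A.7) and Lemma A.3(c), Lemma A.4 applies to $A=m^{-\gamma}W$. Using (A.6) and $m^\gamma U\asymp t_nw$, we obtain on $\mathcal A$

$$s^TW^\circ s=\dot G^2\mu^TW\mu+o_P(t_nw).$$

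Combining this with (A.7), (A.8) and the limit of $n^{-1}\|s\|^2$, we find that on $\mathcal A$

$$t_n\ge T(W,J)\ge(1+\varepsilon/2-o_P(1))\sqrt{2\log\log n}.$$

Since $t_n\sim\sqrt{2\log\log n}$, this forces $\mathbb P_\theta(\mathcal A)\to0$. □

### A.3 Proof of Lower Bound (Theorem 3.3)

As in Spokoiny (1996) and Ingster & Suslina (2003), we mix priors over many scales. Gaussian approximation of regression experiments through Fisher information is developed in Grama & Nussbaum (2002). The next lemma gives a direct comparison that needs no structure of the design.

**Lemma A.6.** *Assume (C4) and (C5), and fix $\varepsilon\in(0,1)$. Let $N\to\infty$, and let $\Omega_1,\dots,\Omega_N$ be deterministic positive semidefinite $n\times n$ matrices. Suppose that, uniformly in $k$ and $l\neq k$,*

$$\|\Omega_k\|\to0,\quad\sum_i(\Omega_k)_{ii}^{3/2}\to0,\quad\operatorname{tr}(\Omega_k\Omega_l)\to0,\quad\mathcal I^2\operatorname{tr}\Omega_k^2\le4(1-\varepsilon)\log N. \tag{A.9}$$

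*Draw $k$ uniformly and then $\mu\sim\mathcal N(0,\Omega_k)$, independently of $\mathbf Z=(Z_i)_{i\le n}$. The total variation distance between the laws of $\mu+\mathbf Z$ and $\mathbf Z$ tends to zero.*

*Proof.* The variance of $Z$ plays no role here. We may therefore multiply $\mathbf Z$ and $\mu$ by $\sqrt{\mathcal I}$ and assume $\mathcal I=1$. All estimates below are uniform in $k$.

Put $\Delta(\mu)=\sum_i|\mu_i|^3$. By (A.9), $\mathbb E\Delta(\mu)\to0$. Choose $\delta_n\to0$ such that $\Delta(\mu)\le\delta_n$ with probability tending to one.

*Step 1: a simpler family.* Define the probability densities

$$f_x(y)=f(y)\,\frac{(1+x\ell(y)/2)^2}{1+x^2/4}.$$

In (C5), replacing $1+x\ell/2$ by its absolute value can only decrease the integral. The normalization changes the square root density by $O(x^2)$ in $L_2$. So the squared Hellinger distance between $f(\cdot-x)$ and $f_x$ is $O(|x|^3)$. By subadditivity over products, it suffices to prove the lemma when, given $\mu$, the observations $y_i$ are independent with densities $f_{\mu_i}$.

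Write $s_i=\ell(y_i)$ in this proof, and let $\Lambda_\mu=\prod_if_{\mu_i}(y_i)/f(y_i)$. For $|\mu_i|\le1$, direct integration gives

$$\mathbb E(s_i\mid\mu)=\mu_i+O(\mu_i^2),\qquad\mathbb E(s_i^2\mid\mu)=1+O(|\mu_i|),\qquad\mathbb E(s_i^4\mid\mu)\le C. \tag{A.10}$$

For all real $x$ we have $2\log|1+x/2|\le x-x^2/4+C|x|^3$. Hence, when $\Delta(\mu)\le\delta_n$,

$$\log\Lambda_\mu\le\mu^Ts-\tfrac12\|\mu\|^2-\tfrac14\sum_i\mu_i^2(s_i^2-1)+C\sum_i|\mu_i|^3(1+|s_i|^3).$$

By (A.10), the last two terms have conditional $L_1$ norm $O(\delta_n^{1/2})$. Under the $k$th joint law of $(\mu,y)$, we therefore have, with probability tending to one,

$$\Delta(\mu)\le\delta_n,\qquad\log\Lambda_\mu\le\mu^Ts-\tfrac12\|\mu\|^2+1. \tag{A.11}$$

*Step 2: the size of one likelihood ratio.* Put $\Omega=\Omega_k$ and $M=\Omega(\mathbf I+\Omega)^{-1}$. Let $\mathbb E^{(k)}$ integrate over $\mu\sim\mathcal N(0,\Omega)$ with $y$ held fixed. A Gaussian integral gives

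$$Q_k(s):=\log\mathbb E^{(k)}e^{\mu^Ts-\|\mu\|^2/2}=\tfrac12s^TMs-\tfrac12\log\det(\mathbf I+\Omega).$$

Under the $k$th joint law, write $s=\nu+e$ with $\nu=\mathbb E(s\mid\mu)$. We estimate the three parts of $s^TMs$.

First, $\mu^TM\mu$ has mean $\operatorname{tr}(M\Omega)=O(\log N)$ and variance at most $2\|\Omega\|^2\operatorname{tr}\Omega^2=o(\log N)$. On $\{\Delta(\mu)\le\delta_n\}$ we have $\|\nu-\mu\|^2\le C\delta_n$. Thus $\nu^TM\nu=\operatorname{tr}(M\Omega)+o_P(\log N)$.

Second, on the same event, $\nu^TMe$ has conditional mean zero and conditional variance at most $C\nu^TM\nu$. So it is $o_P(\log N)$.

Third, on that event, $e^TMe$ has conditional variance at most $C\operatorname{tr}M^2=O(\log N)$. Its conditional mean differs from $\operatorname{tr}M$ by at most

$$C\sum_i\Omega_{ii}|\mu_i|\le C\Big(\sum_i\Omega_{ii}^{3/2}\Big)^{2/3}\delta_n^{1/3}\to0.$$

Since $M+M\Omega=\Omega$, we conclude that $s^TMs=\operatorname{tr}\Omega+o_P(\log N)$. The inequality $x-\log(1+x)\le x^2/2$ for $x\ge0$ gives $Q_k(s)\le\frac14\operatorname{tr}\Omega^2+o_P(\log N)$. Hence, with probability tending to one,

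$$Q_k(s)\le(1-\varepsilon/2)\log N. \tag{A.12}$$

*Step 3: a truncated second moment.* Let $\mathcal G_k$ be the set of $(\mu,y)$ satisfying (A.11) and (A.12). Put $\widetilde\Lambda_k=\mathbb E^{(k)}(\Lambda_\mu\mathbb 1_{\mathcal G_k})$. Steps 1 and 2 show that

$$\mathbb E_0\widetilde\Lambda_k\to1,\qquad\widetilde\Lambda_k\le3N^{1-\varepsilon/2}.$$

For $|x|,|x'|\le1$, expanding the product gives

$$\int\frac{f_xf_{x'}}f=1+xx'+O(|x|^3+|x'|^3).$$

For $k\ne l$, take independent $\mu\sim\mathcal N(0,\Omega_k)$ and $\mu'\sim\mathcal N(0,\Omega_l)$. Then

$$\mathbb E_0\widetilde\Lambda_k\widetilde\Lambda_l\le e^{C\delta_n}\mathbb Ee^{\mu^T\mu'}=\frac{e^{C\delta_n}}{\det(\mathbf I-\Omega_l^{1/2}\Omega_k\Omega_l^{1/2})^{1/2}}\le\frac{e^{C\delta_n}}{\{1-\operatorname{tr}(\Omega_k\Omega_l)\}^{1/2}}\to1.$$

The average $\widetilde\Lambda=N^{-1}\sum_k\widetilde\Lambda_k$ therefore satisfies

$$\mathbb E_0\widetilde\Lambda\to1,\qquad\mathbb E_0\widetilde\Lambda^2\le3N^{-\varepsilon/2}+1+o(1).$$

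So $\widetilde\Lambda\to1$ in $L_2$ under the null. The untruncated likelihood ratio dominates $\widetilde\Lambda$ and has mean one. It thus tends to one in $L_1$, which is the claim. □

*Proof of Theorem 3.3.* Let $N=\lfloor\log n/(\log\log n)^2\rfloor$ and $\beta^{(k)}=\beta_1+k(\beta_2-\beta_1)/N$ for $1\le k\le N$. Let $m_k$ and $\tau^{(k)}$ be given by Lemma A.1 for $(\beta^{(k)},L)$. Every $m_k$ satisfies (A.5), uniformly in $k$. For $k<l$ and large $n$,

$$m_k/m_l\ge c\exp\{c(\log\log n)^2\}\ge\log n.$$

Under the prior $\pi_k$, let the $\theta_j$ be independent with laws $\mathcal N(0,(1-\varepsilon)\tau_j^{(k)})$. By (A.1), the sums $\sum_j\theta_j^2$ and $\sum_jj^{2\beta^{(k)}}\theta_j^2$ have means $(1-\varepsilon)\rho_n(\beta^{(k)},L)^2$ and $(1-\varepsilon)L^2$. Each variance is $O(1/m_k)$ times the squared mean. Hence, uniformly in $k$,

$$\pi_k\big\{\Theta(\beta^{(k)},L,(1-\varepsilon)\rho_n(\beta^{(k)},L))\big\}\to1. \tag{A.13}$$

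Let $\Xi$ be the matrix of scores $\kappa_j^{-1/2}\langle X_i,\phi_j\rangle$ with $i\le n$ and $j\le m_1$. Given $\mathbf X$, the vector $\mu$ is centered Gaussian under $\pi_k$, with covariance

$$\Omega_k=(1-\varepsilon)\,\Xi\operatorname{diag}(\kappa_j\tau_j^{(k)})\,\Xi^T.$$

We verify (A.9). Lemma A.2 with $V=(\xi_j)_{j\le m_1}$ gives $\|\Xi\|^2\le n(1+o_P(1))$. Lemma A.1 gives $n\kappa_j\tau_j^{(k)}\le Ct_nm_k^{-1/2}$. Using (A.1) and $\log N\sim\log\log n$, we have with probability tending to one, for all $k$ at once,

$$\|\Omega_k\|\le Ct_nm_k^{-1/2},\qquad\operatorname{tr}\Omega_k\le Ct_nm_k^{1/2},\qquad\mathcal I^2\operatorname{tr}\Omega_k^2\le4(1-\varepsilon)\log N.$$

For $k<l$ it follows that

$$\operatorname{tr}(\Omega_k\Omega_l)\le\|\Omega_k\|\operatorname{tr}\Omega_l\le Ct_n^2/\sqrt{\log n}\to0.$$

For the diagonal entries, put $p=\min(q,3)$. Minkowski's inequality gives

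$$\mathbb E\sum_i(\Omega_k)_{ii}^{p/2}\le Cn\,(t_n\sqrt{m_k}/n)^{p/2}\le n^{-c}.$$

The last step uses $m_k\le n^{2/3-c}$ when $p=3$, and $m_k\le n^{1-2/q}$ when $p=q<3$. Since $N\le\log n$, the sums $\sum_i(\Omega_k)_{ii}^{p/2}$ are all at most $n^{-c/2}$ with probability tending to one. Every diagonal entry is then at most one, so the same bound holds with exponent $3/2$.

Thus (A.9) holds uniformly on a set of designs whose probability tends to one. The law of $\mathbf X$ does not depend on $\theta$. Applying Lemma A.6 conditionally on $\mathbf X$, we see that the total variation distance between the null law and the mixture over $N^{-1}\sum_k\pi_k$ tends to zero. Together with (A.13), this shows that the total error of every test is at least $1-o(1)$. The test $\psi=0$ has total error one. □

### A.4 Proof of Theorem 3.4

*Part (i).* The type I error was bounded in Appendix A.2 using only (C2). Put

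$$k_0=\min\big\{(n/\sqrt{\log\log n})^{2/(4\beta+2\gamma+1)},\ n^{1-2/q}\big\}.$$

By assumption $r_nk_0^\beta\to\infty$. Choose $k\in\mathcal M_n$ with $k_0/\log n\le k=o(k_0)$ and $r_nk^\beta\to\infty$. Then $B_k\ge\sqrt{k\log\log n}$. Every $\theta\in\Theta(\beta,L,r_n)$ satisfies

$$S\ge n\kappa_k(r_n^2-L^2k^{-2\beta})=\omega(B_k),$$

so Lemma A.5 applies.

*Part (ii).* For $k\ge0$, let $\mathcal J_k=\{j:2^k\le j<2^{k+1}\}$ and $p_k=2^{-kq/(q-2)}$. Let $v_k\in\mathbb R^{\mathcal J_k}$ have entries $\pm2^{-k/2}$, with any fixed signs. Let $\zeta_k$ equal $\pm p_k^{-1/2}$ with probability $p_k/2$ each, and zero otherwise. Let $\mathbf g_k$ be standard Gaussian in $\mathbb R^{\mathcal J_k}$. Take all these variables independent, and define

$$(\xi_j)_{j\in\mathcal J_k}=(\mathbf I-v_kv_k^T)\mathbf g_k+\zeta_kv_k,\qquad X=\sum_j\sqrt{\kappa_j}\,\xi_j\phi_j.$$

The scores are centered and uncorrelated, with variance one. Since $\mathbb E|2^{-k/2}\zeta_k|^q=1$, condition (C1) holds.

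Let $k$ be the largest integer with $L2^{-(k+1)\beta}\ge r_n$. Take

$$\theta\propto\sum_{j\in\mathcal J_k}\kappa_j^{-1/2}v_{kj}\phi_j,\qquad\|\theta\|=L2^{-(k+1)\beta}.$$

Then $\theta\in\Theta(\beta,L,r_n)$, and $\langle X,\theta\rangle$ is a multiple of $\zeta_k$. The samples under $\theta$ and under $H_0$ can be coupled to agree except with probability at most $np_k$. The assumption on $r_n$ gives $2^k=\omega(n^{1-2/q})$, so $np_k\to0$. This proves the lower bound.

Finally, let $q=4$ and suppose that the $\phi_j$ are uniformly bounded. Put $w_k=\sum_{j\in\mathcal J_k}\sqrt{\kappa_j}\,v_{kj}\phi_j$. Averaging over the signs in $v_k$ shows that some choice has $\int w_k^4\le C2^{-2k\gamma}$. We also have $\mathbb E\zeta_k^4=2^{2k}$ and $\sup_t\mathbb EX(t)^2<\infty$. By independence, and because $\gamma>1$,

$$\int\mathbb EX(t)^4dt\le3\int\{\mathbb EX(t)^2\}^2dt+C\sum_k2^{2k(1-\gamma)}<\infty.\qquad\square$$

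## REFERENCES

Bickel, P. J. (1982), "On adaptive estimation," *The Annals of Statistics*, 10, 647–671.

Cardot, H., Ferraty, F., Mas, A., & Sarda, P. (2003), "Testing hypotheses in the functional linear model," *Scandinavian Journal of Statistics*, 30, 241–255.

Davis, C., & Kahan, W. M. (1970), "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Ermakov, M. S. (1990), "Minimax detection of a signal in a Gaussian white noise," *Theory of Probability and Its Applications*, 35, 667–679.

Grama, I., & Nussbaum, M. (2002), "Asymptotic equivalence for nonparametric regression," *Mathematical Methods of Statistics*, 11, 1–36.

Hilgert, N., Mas, A., & Verzelen, N. (2013), "Minimax adaptive tests for the functional linear model," *The Annals of Statistics*, 41, 838–869.

Ingster, Y. I., Sapatinas, T., & Suslina, I. A. (2012), "Minimax signal detection in ill-posed inverse problems," *The Annals of Statistics*, 40, 1524–1549.

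Ingster, Y. I., & Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Ji, P., & Nussbaum, M. (2017), "Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing," *Electronic Journal of Statistics*, 11, 4515–4562.

Jirak, M., & Wahl, M. (2018), "Perturbation bounds for eigenspaces under a relative gap condition," arXiv:1803.03868.

Lei, J. (2014), "Adaptive global testing for functional linear models," *Journal of the American Statistical Association*, 109, 624–634. Numbering refers to the manuscript of August 5, 2013.

Meister, A. (2011), "Asymptotic equivalence of functional linear regression and a white noise inverse problem," *The Annals of Statistics*, 39, 1471–1495.

Perry, A., Wein, A. S., Bandeira, A. S., & Moitra, A. (2018), "Optimality and sub-optimality of PCA I: Spiked random matrix models," *The Annals of Statistics*, 46, 2416–2451.

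Qu, S., & Wang, X. (2017), "Optimal global test for functional regression," arXiv:1710.02269.

Rudelson, M. (1999), "Random vectors in the isotropic position," *Journal of Functional Analysis*, 164, 60–72.

Shang, Z., & Cheng, G. (2015), "Nonparametric inference in generalized functional linear models," *The Annals of Statistics*, 43, 1742–1773.

Shao, Q.-M., & Zhang, Z.-S. (2019), "Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs," *The Annals of Probability*, 47, 61–108.

Spokoiny, V. G. (1996), "Adaptive hypothesis testing using wavelets," *The Annals of Statistics*, 24, 2477–2498.

Tropp, J. A. (2015), "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.
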